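# An Exact Stepsize Criterion for the Convergence of Normalized Gradient Descent on Definable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded trajectories of normalized gradient descent (NGD) are known to converge for the stepsizes $c/(k+1)$ when the objective is locally Lipschitz and definable in a polynomially bounded o-minimal structure. We replace this sufficient condition by a necessary and sufficient one, valid in every o-minimal structure and for every positive, vanishing, nonsummable schedule, monotone or not. Let $A_j$ be the largest step in use while the cumulative stepsize lies in $[j,j+1)$. All bounded trajectories of all locally Lipschitz definable objectives converge if and only if $\sum_j\omega(A_j)<\infty$ for every nondecreasing definable function $\omega$ with $\omega(0^+)=0$. When the criterion fails, there is a $C^r$ counterexample in three variables for any prescribed finite $r$. In a polynomially bounded structure the criterion reads $\sum_jA_j^\delta<\infty$ for all $\delta>0$, and the counterexamples are explicit polynomials. It follows that harmonic steps guarantee convergence in a structure exactly when it is polynomially bounded. It also follows that reordering the harmonic steps can destroy convergence for a polynomial.

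## 1 Introduction

Normalized gradient descent takes its direction from the objective and its step length from a schedule fixed in advance. For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$ with Clarke subdifferential $\partial f$ (Clarke, 1990), the update is

$$x_{k+1}=x_k-\alpha_k\frac{v_k}{\|v_k\|},\qquad 0\ne v_k\in\partial f(x_k),\tag{1}$$

and the iterate stays in place if $\partial f(x_k)=\{0\}$. Interest in the method comes from its behavior on plateaus and near saddle points (Hazan et al., 2015; Murray et al., 2019) and from its bias toward flat minima (Josz, 2026). With nonsummable steps, a trajectory that never stops has infinite length. Whether it has a limit therefore depends on cancellation between steps.

For the unnormalized subgradient method on definable functions, Davis et al. (2020) prove that accumulation points are critical. Lai & Song (2026a) obtain convergence of the whole sequence for decreasing steps of order $1/k$ in polynomially bounded structures. Chzhen & Schechtman (2026) give a second proof together with stationarity rates, and Lai & Song (2026b) develop a diameter estimate for general difference inclusions.

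The closest work, and our starting point, is Anonymous (2026). Its Theorem 2.3 shows that bounded NGD trajectories converge when $\alpha_k=c/(k+1)$ and $f$ is definable in a polynomially bounded structure. In such structures its proof also covers nonincreasing schedules with $\sum_k\alpha_k^{1+\delta}<\infty$ for all $\delta>0$. Its Theorem 2.5 gives analytic semialgebraic counterexamples in $\mathbb R^3$ for $\alpha_k=c(k+1)^{-p}$, $1/2<p<1$. The convergence proof relies on a bound for the ratio of later steps to earlier ones. It also relies on strict Thom $(w_f)$ stratifications, which can fail to exist in every structure that is not polynomially bounded (Lê Loi, 1998). This leaves open what happens in other structures, and which schedules guarantee convergence.

**Our contributions.** We answer both questions. We first bound the displacement of NGD in an arbitrary o-minimal structure, with no regularity assumption on the schedule (Theorem 2.1). This gives a sufficient condition for convergence, which we prove to be necessary in every dimension $n\ge3$ (Theorem 2.2). For polynomially bounded structures, one explicit sequence of polynomials detects every bad schedule (Theorem 2.3). As consequences:

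- The harmonic convergence theorem extends to all schedules with $\alpha_k=O(k^{-\eta})$ for some $\eta>0$ and $\sum_{i<k}\alpha_i=k^{o(1)}$, however irregular.
- Harmonic steps fail in every structure that is not polynomially bounded. Other nonsummable schedules succeed for all objectives definable in $\mathbb R_{\rm an,exp}$.
- The order of the steps matters: a rearrangement of $1,\frac12,\frac13,\dots$ fails for a polynomial of degree 24.

Sections 3 and 4 explain the ideas, Section 5 derives these consequences, and the appendices prove the theorems.

## 2 Setup and main results

**Notation.** We fix an o-minimal structure $\mathcal S$ on the real field, and "definable" refers to $\mathcal S$. We use the monotonicity theorem, $C^r$ cell decomposition, definable choice and dimension theory as in van den Dries & Miller (1996). The structure is *polynomially bounded* if each definable function of one variable is $O(t^N)$ at $+\infty$ for some $N$. Norms and distances are Euclidean, and $d(x,\varnothing)=\infty$. For a submanifold $M$, we write $P_{T_xM}$ for the orthogonal projection onto its tangent space and $\nabla_M$ for the Riemannian gradient.

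Let $\mathcal Nf(x)=\{v/\|v\|:0\ne v\in\partial f(x)\}$ if $\partial f(x)\neq\{0\}$, and $\mathcal Nf(x)=\{0\}$ otherwise. A *trajectory* is a sequence with $x_{k+1}\in x_k-\alpha_k\mathcal Nf(x_k)$ for all $k\ge0$.

A *schedule* is a sequence with $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Its elapsed times and its *window maxima* are

$$t_k=\sum_{i<k}\alpha_i,\qquad A_j=\max\{\alpha_k:[t_k,t_{k+1})\cap[j,j+1)\ne\varnothing\}\quad(j\ge0).\tag{2}$$

Thus $A_j>0$ and $A_j\to0$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$.

**Theorem 2.1 (Displacement bound).** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and definable, and let $K$ be a closed ball. There are a continuous increasing definable function $\psi:\mathbb R\to\mathbb R$ and a definable modulus $\omega$ with the following property. For every schedule, every trajectory, and all $k<l$ with $x_k,\dots,x_l\in K$,*

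$$\|x_l-x_k\|\le\psi(f(x_k))-\psi(f(x_l))+\sum_{j=\lfloor t_k\rfloor}^{\lfloor t_l\rfloor}\omega(A_j).\tag{3}$$

Our main result says that the error term in (3) has exactly the right form.

**Theorem 2.2 (Exact criterion).** *For a schedule $(\alpha_k)$, consider the condition*

$$\sum_{j=0}^\infty\omega(A_j)<\infty\quad\text{for every definable modulus }\omega.\tag{C}$$

*(a) If (C) holds, then for every $n$ and every locally Lipschitz definable $f:\mathbb R^n\to\mathbb R$, each bounded trajectory converges to a point $x^*$ with $0\in\partial f(x^*)$.*

*(b) If (C) fails, then for all integers $n\ge3$ and $r\ge2$, some definable $C^r$ function on $\mathbb R^n$ has a bounded trajectory whose accumulation set is a segment of length one.*

**Theorem 2.3 (Polynomial counterexamples).** *For an even integer $m\ge2$, let*

$$f_m(s,y,z)=8(s^{2m}-z^2)^2(s^{2m}-2z^2)-4s^{6m}-y\,s^mz^3(5s^{2m}-3z^2).\tag{4}$$

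*For every schedule with $\sum_jA_j^{2/m}=\infty$, the polynomial $f_m$ has a bounded trajectory with accumulation set $\{0\}\times[-\frac12,\frac12]\times\{0\}$.*

Theorems 2.1 and 2.2(a) are proved in Appendix A, and Theorems 2.2(b) and 2.3 in Appendix B.

**Table 1:** Forms of (C), derived in Section 5. Each is sufficient in all dimensions and necessary for $n\ge3$. Here $\log_l$ is the $l$-fold logarithm, and the last sum runs over large $j$.

| Structure | Schedule | Criterion |
|---|---|---|
| Any | Any | $\sum_j\omega(A_j)<\infty$ for all definable moduli |
| Any | Nonincreasing | $\sum_k\alpha_k\omega(\alpha_k)<\infty$ for all definable moduli |
| Polynomially bounded | Any | $\sum_jA_j^\delta<\infty$ for all $\delta>0$ |
| Polynomially bounded | Nonincreasing | $\alpha_k\le k^{-1+o(1)}$ |
| $\mathbb R_{\exp}$, $\mathbb R_{\rm an,exp}$ | Any | $\sum_j1/\log_l(1/A_j)<\infty$ for all $l\ge1$ |

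## 3 Point convergence of bounded trajectories

This section outlines Appendix A. Let $\psi$ be a Kurdyka–Łojasiewicz desingularizing function, let $e$ be a signed coordinate vector, and put $h=\psi\circ f+\langle e,\cdot\rangle$. Inequality (3) amounts to saying that each such $h$ almost decreases along the trajectory.

We partition space into finitely many manifolds $M$ on which $\langle\nabla_Mh,u\rangle\ge0$ for every limit $u$ of normalized subgradients. Away from finitely many level sets of $f$, this follows from the Kurdyka–Łojasiewicz inequality. Inside those level sets, $u$ is normal to $M$. The latter is Thom's condition $(a_f)$, which is available in every o-minimal structure.

The main step bounds the increase of $h$ during *one unit of elapsed time* by $\omega(a)$, where $a$ is the largest step used. Near a manifold we evaluate $h$ at the projected point. Away from it we use induction on the partition. The path has speed at most one, so it makes $O(1/R)$ trips between distance $r\le R/2$ and distance $R$ from the manifold. Taking $r$ small enough in terms of $R$ makes the total cost of switching small. Each threshold is a definable function of the previous ones, so the resulting modulus is definable. Summing over unit intervals gives (3), and no two stepsizes are ever compared.

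Switching between strata through nested neighborhoods is an idea of Lai & Song (2026a) and Chzhen & Schechtman (2026). Windows of fixed elapsed time are standard in stochastic approximation (Benaïm et al., 2005).

## 4 Bounded nonconvergent trajectories for smooth objectives

This section outlines Appendix B. Up to an increasing reparametrization, which NGD does not see, the objective is $|s|\,Q(y,z/w(s))$ with $w(s)\ll|s|$. The rescaled variable $z/w(s)$ is borrowed from Anonymous (2026), who use $z/s^m$. Their eight-step loop is tuned to a power schedule, and an arbitrary schedule requires a different mechanism.

Our function has three sharp ridges, $z=0$ and $z=\pm w(s)$. On the middle ridge, NGD moves toward the $y$-axis with $y$ fixed. On the outer ridges it moves away from the axis, and $y$ drifts at a rate of order $\pm|s|$. A step of length at least a constant times $w(s)$ can change ridges.

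Choose $\rho_j$ with $w(\rho_j)$ at most a small multiple of $A_j$. The trajectory waits near the axis until about $\rho_j/2$ time units before the largest step of window $j$. It then travels out along an outer ridge and uses that step to jump back to the middle one. This shifts $y$ by an amount of order $\rho_j^2$, in a direction of our choice. If $\sum_j\rho_j^2=\infty$, then $y$ can be made to oscillate forever. A flatter $w$ permits a larger $\rho_j$, which is why the criterion depends on the structure.

The ridges are repelling, so a short arc across one of them is stretched at each step. A nested-arc argument, of the kind used for horseshoes (Moser, 1973), then yields one initial point that realizes all the planned jumps.

## 5 Learning implications and discussion

We now make (C) explicit for concrete learning-rate schedules.

**Proposition 5.1 (Forms of the criterion).**

1. *For a nonincreasing schedule, (C) holds if and only if $\sum_k\alpha_k\omega(\alpha_k)<\infty$ for every definable modulus $\omega$.*
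2. *If $\mathcal S$ is polynomially bounded, (C) holds if and only if $\sum_jA_j^\delta<\infty$ for all $\delta>0$. When this fails, some $f_m$ has a bounded nonconvergent trajectory.*
3. *If $\mathcal S$ is polynomially bounded, (C) holds whenever $t_k=k^{o(1)}$ and $\alpha_k=O(k^{-\eta})$ for some $\eta>0$. This includes every schedule with $\alpha_k\le k^{-1+o(1)}$, a bound that is also necessary for nonincreasing schedules.*

*Proof.* (1) Let $\alpha(t)=\alpha_k$ on $[t_k,t_{k+1})$. Then $A_j=\alpha(j)$, so

$$\omega(A_{j+1})\le\int_j^{j+1}\omega(\alpha(t))\,dt\le\omega(A_j).$$

These integrals sum to $\sum_k\alpha_k\omega(\alpha_k)$.

(2) Positive rational powers are definable moduli. Conversely, for a definable modulus $\omega$, the inverse of $a\mapsto\omega(a)+a$ is at least $s^N$ near zero for some $N$. Hence $\omega(a)=O(a^{1/N})$. The last assertion is Theorem 2.3 with $2/m\le\delta$.

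(3) If step $k$ attains $A_j$, then $j<t_{k+1}=O(k^\varepsilon)$ for every $\varepsilon>0$. Thus $A_j=O(j^{-\eta/\varepsilon})$, and item 2 applies. For a nonincreasing schedule satisfying (C), item 1 shows that $k\alpha_k^{1+\delta}\le\sum_i\alpha_i^{1+\delta}<\infty$ for every $\delta>0$. □

For example, take the harmonic schedule and raise the step to $k^{-1/100}$ whenever $k$ is a power of two. The ratio of later to earlier steps is unbounded, but item 3 applies.

**Corollary 5.2 (Harmonic steps characterize polynomial boundedness).** *Let $c>0$, $n\ge3$ and $\alpha_k=c/(k+1)$. All bounded trajectories of all locally Lipschitz definable functions on $\mathbb R^n$ converge if and only if $\mathcal S$ is polynomially bounded.*

*Proof.* Sufficiency follows from Proposition 5.1(3) and Theorem 2.2(a). If $\mathcal S$ is not polynomially bounded, it defines the exponential function (Miller, 1994), and hence the modulus $\omega(a)=1/\log(e+1/a)$. Since $t_k\ge c\log(k+1)$, we have $A_j\ge ce^{-j/c}$. Thus $\sum_j\omega(A_j)=\infty$, and Theorem 2.2(b) applies. □

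In $\mathbb R_{\exp}$ and $\mathbb R_{\rm an,exp}$, each definable function is eventually bounded by an iterate of $\exp$ (van den Dries & Miller, 1994). The inversion argument in Proposition 5.1(2) then gives the last row of Table 1. That condition can be met: fill window $j$ with $N_j$ steps of size $1/N_j$, where $N_0=2$ and $N_{j+1}=2^{N_j}$.

**Corollary 5.3 (Order matters).** *For some rearrangement of $1,\frac12,\frac13,\dots$, the polynomial $f_4$ has a bounded nonconvergent trajectory.*

*Proof.* List the reciprocals of the nonsquares in decreasing order. For $j=1,2,\dots$ in turn, insert $1/j^2$ at the first position where the elapsed time is at least $j$. No step exceeds one, so this step starts in $[j,j+1)$. Hence $A_j^{1/2}\ge1/j$, and Theorem 2.3 applies. □

Corollary 5.2 does not affect networks with the usual activations. Their squared losses are definable on each bounded box in the polynomially bounded structure $\mathbb R_{\rm an}$, and multiplication by a cutoff makes them globally so without altering a given bounded trajectory (Anonymous, 2026, Section 6). Every schedule with $\sum_jA_j^\delta<\infty$ for all $\delta>0$ therefore makes their bounded trajectories converge.

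## 6 Conclusion and limitations

Condition (C) identifies, in each o-minimal structure, the schedules that force every bounded NGD trajectory to converge. It depends only on the largest step in each unit of elapsed time.

The criterion concerns the worst case. Our nonconvergent trajectories start from specially chosen points, and we make no claim about random initialization. Necessity requires $n\ge3$: in the plane, square-summable steps suffice in polynomially bounded structures (Anonymous, 2026, Theorem 2.4). We do not determine the exact planar criterion.

## A The displacement bound and convergence

Fix $f$ and $K$ as in Theorem 2.1, and let $G$ be the closure of the graph of $\mathcal Nf$. The map $\partial f$ is definable and locally bounded, and it has closed graph. In particular, $G$ is definable.

### A.1 A partition adapted to normalized subgradients

By Bolte et al. (2007, Proposition 4 and Lemma 8), there is a finite definable $C^2$ stratification $S_1,\dots,S_L$ of $\mathbb R^n$ such that each $f|_{S_i}$ is $C^1$ and

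$$P_{T_xS_i}v=\nabla_{S_i}f(x)\qquad(x\in S_i,\ v\in\partial f(x)).\tag{5}$$

We number the strata by nondecreasing dimension, so that $Y_i=S_1\cup\dots\cup S_i$ is closed.

The next two lemmas are versions of the inequality of Kurdyka (1998) and of the $(a_f)$ theorem of Lê Loi (1997). We prove the forms we need by the standard arguments.

**Lemma A.1.** *There are a finite set $V\subset\mathbb R$ and a continuous increasing definable $\psi:\mathbb R\to\mathbb R$, of class $C^1$ off $V$, such that $\psi'(f(x))\|\nabla_{S_i}f(x)\|\ge1$ whenever $x\in K\cap S_i$ and $f(x)\notin V$.*

*Proof.* Put $\mu(x)=\|\nabla_{S_i}f(x)\|$ for $x\in S_i$, and $\lambda(c)=\inf\{\mu(x):x\in K,\ f(x)=c\}$ for $c\in f(K)$. Consider a definable curve $\xi$ in $K$ with $f(\xi(c))=c$. Outside finitely many parameters, it is $C^1$ and lies locally in one stratum. There the chain rule gives

$$1\le\mu(\xi(c))\,\|\xi'(c)\|.\tag{6}$$

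Suppose that $\lambda=0$ on an interval $I$. Definable choice gives a definable family of such curves $\xi_\tau:I\to K$, $\tau>0$, with $\mu\circ\xi_\tau<\tau$. By (6), $\int_I\|\xi_\tau'\|\ge|I|/\tau$. However, the coordinates of $\xi_\tau$ are uniformly bounded and have a uniformly bounded number of intervals of monotonicity. These integrals are therefore bounded, a contradiction. Thus $\lambda$ has finitely many zeros.

Outside these zeros, choose $\xi$ definably with $\mu(\xi(c))\le2\lambda(c)$. Let $V$ be a finite set containing these zeros and the endpoints of $f(K)$. Enlarge it so that, on each component of $f(K)\setminus V$, (6) holds and the coordinates $\xi_l$ are $C^1$ and monotone. Set $\psi'=1+2\sum_l|\xi_l'|$ on these components, and $\psi'=1$ outside $f(K)$. Then $\psi'\lambda\ge1$ on $f(K)\setminus V$. On each component the primitives have the form $c+2\sum_l\pm\xi_l(c)+\text{const}$. They are definable and bounded, so they glue to a continuous definable $\psi$. □

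**Lemma A.2.** *Let $M$ be a definable $C^1$ submanifold of dimension $d\ge1$ on which $f$ equals a constant $\ell$. The set of $x\in M$ for which some $(x,u)\in G$ has $P_{T_xM}u\ne0$ has dimension less than $d$.*

*Proof.* Suppose not. Then there are an open box $B\subset\mathbb R^d$, a definable $C^1$ embedding $\chi:B\to M$, and a definable map $u$ such that $(\chi(b),u(b))\in G$ and $D\chi(b)^\top u(b)\neq0$ on $B$.

Let $G_c=\{(x,u):f(x)=c,\ u\in\mathcal Nf(x)\}$. For each $b$ there is $\sigma\in\{-1,0,1\}$ such that the distance from $(\chi(b),u(b))$ to $G_{\ell+\sigma\tau}$ has lower limit zero as $\tau\downarrow0$. By the monotonicity theorem this distance tends to zero. Shrink $B$ so that one $\sigma$ serves for all $b$.

Apply definable choice and cell decomposition, and shrink $B$ again. We obtain $\tau_0>0$ and definable maps on $B\times(0,\tau_0)$ with

$$(x(b,\tau),u(b,\tau))\in G_{\ell+\sigma\tau},\qquad\lim_{\tau\downarrow0}(x(b,\tau),u(b,\tau))=(\chi(b),u(b)),$$

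where $x$ is $C^1$ and takes values in a single stratum. Since $f(x(b,\tau))$ does not depend on $b$, (5) gives

$$D_bx(b,\tau)^\top u(b,\tau)=0.\tag{7}$$

For each $b$, each entry of $D_bx(b,\tau)-D\chi(b)$ has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$. These limits cannot all vanish, because (7) would then give $D\chi(b)^\top u(b)=0$. After shrinking $B$ and $\tau_0$, one fixed entry therefore has constant sign and is bounded away from zero on $B\times(0,\tau_0)$. Integrating it along a coordinate segment in $B$ contradicts the pointwise convergence $x(\cdot,\tau)\to\chi$. □

**Lemma A.3.** *Let $\|e\|\le1$ and $h=\psi\circ f+\langle e,\cdot\rangle$. There are closed definable sets $\varnothing=X_0\subset X_1\subset\dots\subset X_N=\mathbb R^n$ such that each $M_i=X_i\setminus X_{i-1}$ is a $C^2$ submanifold, $h|_{M_i}$ is $C^1$, and*

$$\langle\nabla_{M_i}h(x),u\rangle\ge0\qquad(x\in K\cap M_i,\ (x,u)\in G).\tag{8}$$

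*Proof.* The set $Z_n=f^{-1}(V)$ is closed, and $f$ is locally constant on it. We construct closed definable sets $Z_n\supset\dots\supset Z_0\supset Z_{-1}=\varnothing$ with $\dim Z_d\le d$.

Given $Z_d$ with $d\ge1$, call $x\in Z_d$ *good* if $Z_d$ is a $d$-dimensional $C^2$ submanifold near $x$ and $u\perp T_xZ_d$ for all $(x,u)\in G$. Let $Z_{d-1}$ be the closure of the set of points of $Z_d$ that are not good. Cell decomposition and Lemma A.2 give $\dim Z_{d-1}<d$. On $Z_d\setminus Z_{d-1}$, the function $h$ is locally $\langle e,\cdot\rangle$ plus a constant, and (8) holds with equality. The same is true on the finite set $Z_0$.

Take the chain

$$Z_{-1}\subset\dots\subset Z_n\subset Z_n\cup Y_1\subset\dots\subset Z_n\cup Y_L$$

and delete repetitions. The remaining differences are the sets $S_i\setminus Z_n$, which are open in $S_i$ and on which $h$ is $C^1$.

Let $x\in K\cap S_i\setminus Z_n$ and $g=\nabla_{S_i}f(x)$. Lemma A.1 gives $g\ne0$, so $0\notin\partial f(x)$ by (5). Since $\partial f$ is locally bounded with closed graph, $(x,u)\in G$ implies $u=v/\|v\|$ for some $v\in\partial f(x)$. Hence

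$$\langle\nabla_{S_i}h(x),u\rangle=\frac{\psi'(f(x))\|g\|^2+\langle e,g\rangle}{\|v\|}\ge0.\qquad\square$$

### A.2 An estimate over one unit of time

An *$a$-curve* is a 1-Lipschitz map $\gamma:[t',t'']\to K$ with $t''-t'\le1$ and $d((\gamma(t),-\dot\gamma(t)),G)\le a$ for almost every $t$. Its *increment* is $h(\gamma(t''))-h(\gamma(t'))$, with $h$ as in Lemma A.3.

**Lemma A.4.** *There is a definable modulus $\omega$ such that every $a$-curve has increment at most $\omega(a)$.*

*Proof.* We prove the following statement by downward induction on $i$.

> $(\mathrm P_i)$ There is a definable $\eta_i:(0,1]\to(0,\infty)$ such that every $\eta_i(\varepsilon)$-curve staying at distance at least $\varepsilon$ from $X_i$ has increment at most $\varepsilon$.

The statement $(\mathrm P_N)$ is vacuous. Assume $(\mathrm P_i)$ for some $i\ge1$.

*Step 1: choice of radii.* Let $U$ be the set of points near which the nearest-point projection $\pi$ onto $X_i$ is single valued, is $C^1$, and takes values in $M_i$. This set is open and definable. Near any point of $M_i$, the set $X_i$ coincides with the $C^2$ submanifold $M_i$. Therefore $M_i\subset U$ and $D\pi(x)=P_{T_xM_i}$ for $x\in M_i$ (Dudek & Holly, 1994). It follows that $H=h\circ\pi$ is $C^1$ on $U$, with $\nabla H=\nabla_{M_i}h$ on $M_i$.

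Fix $\varepsilon\in(0,1]$ and put $K_\varepsilon=\{x\in K:d(x,X_{i-1})\ge\varepsilon\}$. There is $R\in(0,1]$ such that every $x\in K_\varepsilon$ with $d(x,X_i)\le R$ lies in $U$ and satisfies

$$\langle\nabla H(x),u\rangle\ge-\varepsilon/3\quad\text{whenever }\|u\|\le1\text{ and }d((x,u),G)\le R.\tag{9}$$

Indeed, counterexamples with $R\to0$ would accumulate at a point of $K_\varepsilon\cap X_i\subset M_i$, contradicting either the openness of $U$ or (8).

By continuity of $h$, there is $r\in(0,\varepsilon R/12]$ such that

$$|h(x)-h(x')|\le\varepsilon R/12\qquad(x\in K,\ \|x-x'\|\le r).\tag{10}$$

All these requirements are first-order conditions, so $R$ and $r$ can be chosen as definable functions of $\varepsilon$. Set $\eta_{i-1}(\varepsilon)=\min\{R,\eta_i(r)\}$.

*Step 2: splitting a curve.* Let $\gamma:[t',t'']\to K_\varepsilon$ be an $\eta_{i-1}(\varepsilon)$-curve. The function $D(t)=d(\gamma(t),X_i)$ is 1-Lipschitz. Call a component of $\{D>r\}$ *far* if it contains $t'$, $t''$, or a time at which $D\ge R$.

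A far component containing neither $t'$ nor $t''$ has length at least $2(R-r)\ge R$. So there are at most $1/R$ of these, and at most $3/R$ far components in all. By $(\mathrm P_i)$, the increment over the closure of each is at most $r$.

The rest of $[t',t'']$ consists of at most $1+1/R\le2/R$ closed intervals. On each we have $D\le R$, with $D\le r$ at both endpoints. By (9), the Lipschitz function $H\circ\gamma$ has derivative at most $\varepsilon/3$ almost everywhere on these intervals. By (10), it differs from $h\circ\gamma$ by at most $\varepsilon R/12$ at each endpoint. The total increment is therefore at most

$$\frac3R\,r+\frac\varepsilon3+\frac4R\cdot\frac{\varepsilon R}{12}\le\varepsilon.$$

This proves $(\mathrm P_{i-1})$.

*Step 3: the modulus.* Since $X_0=\varnothing$, the distance condition in $(\mathrm P_0)$ always holds. The function

$$\omega(a)=\inf\Big(\{\varepsilon\in(0,1]:a\le\eta_0(\varepsilon)\}\cup\{1+\max_Kh-\min_Kh\}\Big)$$

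is a definable modulus with the required property. □

### A.3 Summation and convergence

*Proof of Theorem 2.1.* Let $\gamma$ be the piecewise affine path with $\gamma(t_i)=x_i$ for $k\le i\le l$. It is 1-Lipschitz and lies in the convex set $K$. On $(t_i,t_{i+1})$ we have $(x_i,-\dot\gamma(t))\in G$ and $\|\gamma(t)-x_i\|\le\alpha_i$. Hence the restriction of $\gamma$ to $[j,j+1]\cap[t_k,t_l]$ is an $A_j$-curve.

Apply Lemma A.4 to each of the $2n$ signed coordinate vectors $e$, and let $\omega$ be the maximum of the resulting moduli. Summing over $j$ and maximizing over $e$ gives

$$\|x_l-x_k\|_\infty\le\psi(f(x_k))-\psi(f(x_l))+\sum_{j=\lfloor t_k\rfloor}^{\lfloor t_l\rfloor}\omega(A_j).$$

Multiplying $\psi$ and $\omega$ by $\sqrt n$ gives (3). □

*Proof of Theorem 2.2(a).* Let $K$ contain the trajectory. Put $\Psi_k=\psi(f(x_k))$ and $E_k=\sum_{j\ge\lfloor t_k\rfloor}\omega(A_j)$. By (C), $E_k\to0$. Inequality (3) gives $\Psi_l\le\Psi_k+E_k$ for $l>k$, so $\limsup\Psi_k\le\liminf\Psi_k$. The bounded sequence $(\Psi_k)$ thus converges. By (3) again, $(x_k)$ is Cauchy. Let $x^*$ be its limit.

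If $0\notin\partial f(x^*)$, separate $0$ from this compact convex set. Upper semicontinuity and local boundedness of $\partial f$ then give a vector $e$ with $\langle e,u\rangle\ge1$ for all $u\in\mathcal Nf(x)$ and all $x$ near $x^*$. Hence $\langle e,x_{k+1}-x_k\rangle\le-\alpha_k$ for large $k$, which is impossible because $\sum_k\alpha_k=\infty$. □

## B Counterexamples in dimension three

### B.1 A function with three ridges

Write $x=(s,y,z)$, with coordinate vectors $e_s,e_y,e_z$. We treat both counterexamples under common hypotheses.

**(H1)** $w(s)=g(|s|)^m$, where $m\ge2$ is an integer and $g$ is $C^2$ and strictly increasing on $[0,1]$, with $g(0)=0$.

**(H2)** $Q(y,q)$ is $C^3$ on an open neighborhood $W$ of $[-1,1]\times\{-1,0,1\}$. For $|y|\le1$:

- $Q_q(y,\sigma)=0$ and $Q_{qq}(y,\sigma)<0$ for $\sigma\in\{-1,0,1\}$;
- $Q(y,0)$ is a positive constant;
- $Q(y,\sigma)<0$ and $\sigma Q_y(y,\sigma)<0$ for $\sigma=\pm1$.

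**(H3)** $f:\mathbb R^3\to\mathbb R$ is $C^1$, and $\nabla f\ne0$ wherever $f>0$. Whenever $0<|s|<1$ and $(y,z/w(s))\in W$,

$$f=\varphi\circ F,\qquad F(s,y,z)=|s|\,Q(y,z/w(s)),$$

where $\varphi$ is $C^1$, $\varphi(0)=0$, and $\varphi'>0$ away from zero.

**Proposition B.1.** *Under (H1)–(H3), there is $C_*>0$ with the following property. Suppose that a schedule and positive numbers $\rho_j$ satisfy*

$$\rho_j\to0,\qquad A_j/\rho_j\to0,\qquad\sum_j\rho_j^2=\infty,\qquad C_*w(\rho_j)\le A_j\ \text{ for large }j.\tag{11}$$

*Then $f$ has a bounded trajectory with accumulation set $\{0\}\times[-\frac12,\frac12]\times\{0\}$.*

We need two lemmas first. Choose $0<c_0\le C_0$ such that $|Q|$ and $-Q_{qq}$ lie in $[c_0,C_0]$ near the three segments in (H2). Put

$$\kappa=\frac{c_0}{10C_0},\qquad\beta(s)=\kappa\frac{w(s)^2}{|s|},\quad\beta(0)=0,\qquad h_\sigma^\pm(x)=z-\sigma w(s)\mp\beta(s).$$

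As $s\downarrow0$, (H1) gives

$$g=O(s),\quad w\le g^2,\quad w'=O(s),\quad w''=O(1),\quad w'/w=O(1/g),\quad\beta=O(s^3),\quad\beta'=O(s^2).\tag{12}$$

For small $\bar s>0$, define three disjoint slabs

$$\Sigma_\sigma=\{x:0<|s|\le\bar s,\ |y|\le1,\ h_\sigma^+(x)\le0\le h_\sigma^-(x)\},\qquad\sigma\in\{-1,0,1\}.$$

The *upper face* of $\Sigma_\sigma$ is its part where $h_\sigma^+=0$, and the *lower face* its part where $h_\sigma^-=0$. Let

$$u=\nabla F/\|\nabla F\|,\qquad T_\alpha(x)=x-\alpha u(x),\qquad\mathcal C=\{\delta\in\mathbb R^3:\delta_z\ge\|(\delta_s,\delta_y)\|\}.$$

Subscripts on the vectors $u$ and $\delta$ denote components.

**Lemma B.2.** *There are $c,C>0$ such that, for all sufficiently small $\bar s,\bar\alpha>0$, the field $u$ is $C^1$ and equals $\nabla f/\|\nabla f\|$ near the slabs, and the following hold on the slabs.*

1. *$|u_y|\le C|s|$, and $u=(\operatorname{sgn}s,0,0)$ where $z=0$.*
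2. *On $\Sigma_\sigma$ with $\sigma=\pm1$, one has $-\operatorname{sgn}(s)u_s\ge\frac12$ and $-\sigma u_y\ge c|s|$.*
3. *$u_z\le-c$ on upper faces, and $u_z\ge c$ on lower faces.*
4. *For $0<\alpha\le\bar\alpha$, the matrix $DT_\alpha$ is invertible and maps $\mathcal C$ into $\mathcal C$.*

*Proof.* Since $F$ is even in $s$, assume $s>0$. Put $q=z/w$ and $\zeta=(s/w)Q_q$. On $\Sigma_\sigma$ we have $|q-\sigma|\le\kappa w/s=O(s)$. The mean value theorem and (H2) give $|\zeta|\le C_0\kappa\le|Q|/10$. They also give $\zeta\le-c_0\kappa$ on the upper face and $\zeta\ge c_0\kappa$ on the lower face. Moreover,

$$\nabla F=(Q-qw'\zeta,\ sQ_y,\ \zeta)=(Q,0,\zeta)+O(s).$$

Thus $\|\nabla F\|$ is bounded above and away from zero, and $|u_z|\le\frac1{10}+O(s)$. Since $F\ne0$ on the slabs, (H3) identifies $u$ with the normalized gradient of $f$. Items 1–3 now follow from (H2).

For item 4, put $\nu=w\nabla q=(-qw',0,1)$. Differentiating $z=qw$ twice gives

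$$w\nabla^2q=-\frac{w'}{w}(e_s\nu^\top+\nu e_s^\top)-qw''e_se_s^\top.$$

Consequently,

$$\nabla^2F=-\Lambda\,\nu\nu^\top+\theta\nu^\top+\nu\theta^\top+E,\tag{13}$$

where

$$\Lambda=-\frac{sQ_{qq}}{w^2},\qquad\theta=\zeta\Big(\frac1s-\frac{w'}w\Big)e_s+\frac swQ_{yq}\,e_y,$$

$$E=-\zeta qw''e_se_s^\top+Q_y(e_se_y^\top+e_ye_s^\top)+sQ_{yy}e_ye_y^\top.$$

Since $Q_{yq}(y,\sigma)=0$, we have $Q_{yq}=O(w/s)$ on the slab. By (12), $\Lambda>0$ and

$$1/\Lambda=O(g^3),\qquad\|\theta\|=O(1/g),\qquad\|E\|=O(1).$$

Completing the square in (13) gives

$$\delta^\top\nabla^2F\,\delta\le(\|\theta\|^2/\Lambda+\|E\|)\|\delta\|^2\le C'\|\delta\|^2.$$

Now $Du=(I-uu^\top)\nabla^2F/\|\nabla F\|$. If $DT_\alpha\delta=0$, then $\delta=\alpha Du\,\delta$ is orthogonal to $u$, and

$$\|\delta\|^2=\alpha\,\delta^\top\nabla^2F\,\delta/\|\nabla F\|\le C''\alpha\|\delta\|^2.$$

For $\bar\alpha<1/C''$ this forces $\delta=0$.

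Finally, let $0\ne\delta\in\mathcal C$. Since $\nu=e_z+O(s)$, we have $\langle\nu,\delta\rangle\ge\|\delta\|/2$. By (13),

$$-\frac{\|\nabla F\|}{\Lambda\langle\nu,\delta\rangle}Du\,\delta=(I-uu^\top)\nu+O(g^2)=e_z-u_zu+O(s).$$

For small $\bar s$ this vector is within $1/4$ of $e_z$, so $-Du\,\delta\in\mathcal C$. As $\mathcal C$ is a convex cone, $\delta-\alpha Du\,\delta\in\mathcal C$. □

### B.2 Arcs crossing the slabs

Set $C_*=4/c$. Using (12), fix $\bar s\le\frac12$ so small that, on $[-\bar s,\bar s]$, we have $4\beta(s)\le s^2$ and the functions $\sigma w\pm\beta$ are Lipschitz with constant $\min\{\frac14,\frac c2\}$. Then fix $\bar\alpha\le\bar s/4$ so small that $C_*w(2\alpha)\le\alpha$ for $0<\alpha\le\bar\alpha$. Both are taken small enough for Lemma B.2.

A compact $C^1$ arc is *steep* if its tangent lies in $\mathcal C\setminus\{0\}$. Along a steep arc in $\{|s|\le\bar s\}$, the coordinate $z$ increases strictly, and each $h_\sigma^\pm$ increases by at least $\frac34$ of the increase in $z$. A *crossing of type $\sigma$* is a steep arc in $\Sigma_\sigma$ from the lower face to the upper face.

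**Lemma B.3.** *Let $\Gamma$ be a crossing of type $\sigma$.*

1. *$\operatorname{diam}\Gamma\le s^2$ for every point $(s,y,z)\in\Gamma$.*
2. *Suppose that $\Gamma\subset\{|s|\le\bar s/2,\ |y|\le\frac34\}$, that $0<\alpha\le\bar\alpha$, and that $T_\alpha\Gamma$ misses the $y$-axis. Then $T_\alpha\Gamma\cap\Sigma_\tau$ is a crossing of type $\tau$ for $\tau=\sigma$. If $\alpha\ge C_*\max_\Gamma w$, this holds for all three values of $\tau$.*

*Proof.* (1) Let $x=(s,y,z)\in\Gamma$. The increase in $z$ is at most $\frac43h_\sigma^-(x)$ from the lower endpoint to $x$, and at most $-\frac43h_\sigma^+(x)$ from $x$ to the upper endpoint. These bounds sum to $\frac83\beta(s)$. Steepness gives $\operatorname{diam}\Gamma\le\frac83\sqrt2\,\beta(s)\le4\beta(s)\le s^2$.

(2) By Lemma B.2(4), $T_\alpha\Gamma$ is steep. It lies in $\{|s|\le\bar s,\ |y|\le1\}$. Let $x^+$ and $x^-$ be the upper and lower endpoints of $\Gamma$. Lemma B.2(3) and the Lipschitz bound give

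$$\pm h_\tau^\pm(T_\alpha x^\pm)\ge\pm h_\tau^\pm(x^\pm)+\frac{c\alpha}2\ge\frac{c\alpha}2-|\sigma-\tau|\max_\Gamma w\ge0.$$

The functions $h_\tau^+\le h_\tau^-$ increase strictly along $T_\alpha\Gamma$. Hence the part of this arc where $h_\tau^+\le0\le h_\tau^-$ is a subarc from a zero of $h_\tau^-$ to a zero of $h_\tau^+$. A point of the subarc with $s=0$ would have $z=0$, which is excluded. The subarc is therefore a crossing of type $\tau$. □

### B.3 Steering with the prescribed stepsizes

*Proof of Proposition B.1.* Choose $k_0$ with $\alpha_k\le\bar\alpha$ for $k\ge k_0$. We construct crossings $\Gamma_k$, $k\ge k_0$, by setting $\Gamma_{k+1}=T_{\alpha_k}\Gamma_k\cap\Sigma_\tau$ for a suitable type $\tau$ at each step.

*Step 1: avoiding the axis.* For $l>k_0$, consider the points $x_{k_0}$ whose iterates $x_{k_0},\dots,x_{l-1}$ lie in the slabs and for which $x_l$ lies on the $y$-axis. Near each such point, $x_{k_0}\mapsto x_l$ is a $C^1$ diffeomorphism by Lemma B.2(4). These points, over all $l$, are therefore covered by countably many $C^1$ curves, whose projection to the $(s,y)$-plane has measure zero.

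Choose $(s,y)$ outside this projection with $0<s<\bar s/4$ and $|y|<\frac12$. Let $\Gamma_{k_0}=\{(s,y,z):|z|\le\beta(s)\}$, a crossing of type 0. Whichever types we select later, $T_{\alpha_k}\Gamma_k$ will miss the axis.

*Step 2: waiting.* A crossing $\Gamma_k$ of type 0 has a unique point $p_k=(s_k,y_k,0)$ in the plane $z=0$, which we call its *center*. We will maintain

$$|s_k|\le\bar s/4,\qquad|y_k|\le\tfrac58\tag{14}$$

for all centers. By Lemma B.3(1), these bounds place $\Gamma_k$ in the region required by Lemma B.3(2).

To *wait* is to choose type 0 again. By Lemma B.2(1), the new center is then $T_{\alpha_k}p_k$, so

$$y_{k+1}=y_k,\qquad|s_{k+1}|=\big||s_k|-\alpha_k\big|\le\max\{|s_k|-\alpha_k,\ \alpha_k\}.\tag{15}$$

In particular, waiting preserves (14).

*Step 3: selecting windows.* Let $J_0=\{j\ge1:\rho_{j-1}\le2\rho_j\}$. For every $N$,

$$\sum_{1\le j\le N,\ j\notin J_0}\rho_j^2\le\frac14\sum_{j<N}\rho_j^2,$$

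so $\sum_{j\in J_0}\rho_j^2=\infty$. Choose $J\subset J_0$ inside one residue class modulo 3 with $\sum_{j\in J}\rho_j^2=\infty$. By (11),

$$B_j:=\max\{A_{j-1},A_j\}=o(\rho_j)\qquad(j\in J).$$

We delete finitely many elements of $J$, so that $j-1\ge t_{k_0}$ and all the estimates below for large $j$ hold throughout $J$. The thresholds depend only on the schedule, on $(\rho_j)$, and on the constants already fixed.

For $j\in J$, let $b$ be an index attaining $A_j$ in (2). Then $t_b>j-B_j$ and $t_{b+1}<j+2$. Also $\alpha_k\le B_j$ whenever $k\le b$ and $t_{k+1}>j-1$.

We make one *excursion* for each $j\in J$, ending at index $b+1$, and wait at all other steps. Elements of $J$ differ by at least 3, so the preceding excursion ends before time $j-1$.

*Step 4: one excursion.* Fix $j\in J$ and a direction $\sigma\in\{-1,1\}$. Let $l_0$ and $l_1$ be the first indices with $t_{l_0}\ge j-1$ and $t_{l_1}\ge t_b-\rho_j/2$. For large $j$ we have $t_{l_1}-t_{l_0}\ge\frac12$. Iterating (15) gives

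$$|s_{l_1}|\le\max\{|s_{l_0}|-\tfrac12,\ B_j\}=B_j.$$

Continue to wait until the first index $a\ge l_1$ with $\alpha_a\ge|s_a|$. Until then $|s_k|$ decreases by exactly $\alpha_k$ at each step, so $t_a-t_{l_1}+|s_a|\le B_j$. Consequently,

$$|s_a|\le B_j,\qquad\rho_j/2-2B_j\le t_b-t_a\le\rho_j/2,\tag{16}$$

and $a<b$ for large $j$.

We choose type $\sigma$ for $\Gamma_{a+1},\dots,\Gamma_b$, and type 0 for $\Gamma_{b+1}$. Lemma B.3(2) permits these choices for the following reasons.

- On $\Gamma_a$ we have $|s|\le2|s_a|\le2\alpha_a$. Thus $C_*\max_{\Gamma_a}w\le\alpha_a$, which allows the first change of type.
- For $a\le k\le b+1$, each point of $\Gamma_k$ is within $\operatorname{diam}\Gamma_a+t_k-t_a\le\rho_j/2+2B_j$ of $p_a$. For large $j$ it therefore satisfies $|s|\le\rho_j\le\bar s/4$ and $|y|\le\frac34$.
- In particular, $C_*\max_{\Gamma_b}w\le C_*w(\rho_j)\le A_j=\alpha_b$, which allows the second change of type.

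*Step 5: the displacement in $y$.* The center $p_{b+1}$ is the last point of an orbit $\tilde x_k=(\tilde s_k,\tilde y_k,\tilde z_k)\in\Gamma_k$, $a\le k\le b+1$. Lemmas B.2(1) and B.3(1) give

$$|\tilde y_{a+1}-y_a|\le s_a^2+2C\alpha_a|s_a|=O(B_j^2).$$

For $a<k\le b$, Lemma B.2(1)–(2) and Step 4 give

$$\tfrac12(t_k-t_{a+1})\le|\tilde s_k|\le\rho_j,\qquad c\,\alpha_k|\tilde s_k|\le\sigma(\tilde y_{k+1}-\tilde y_k)\le C\alpha_k|\tilde s_k|.$$

Put $\Delta=t_{b+1}-t_{a+1}$. By (16), $\Delta=\rho_j/2+O(B_j)$. Since $\alpha_k\le B_j$ in this range,

$$\sum_{k=a+1}^b\alpha_k(t_k-t_{a+1})=\frac12\Big(\Delta^2-\sum_{k=a+1}^b\alpha_k^2\Big)=\Big(\frac18+o(1)\Big)\rho_j^2.$$

For large $j$ we conclude that

$$\frac c{20}\rho_j^2\le\sigma(y_{b+1}-y_a)\le C\rho_j^2\le\frac18.\tag{17}$$

*Step 6: oscillation.* Use $\sigma=1$ until a center has $y\ge\frac12$, then $\sigma=-1$ until a center has $y\le-\frac12$, and repeat. By Step 4 and (17), this rule preserves (14). By (17) and $\sum_{j\in J}\rho_j^2=\infty$, the direction changes infinitely often, and the overshoots beyond $\pm\frac12$ tend to zero.

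Since $\Gamma_{k+1}\subset T_{\alpha_k}\Gamma_k$, the set of points of $\Gamma_{k_0}$ whose iterates lie in $\Gamma_{k_0+1},\dots,\Gamma_l$ is nonempty. These sets are compact and decrease with $l$. A point of their intersection generates an orbit with $x_k\in\Gamma_k$ for all $k\ge k_0$.

Along this orbit, $s\to0$ by Step 4 and (15), and hence $z\to0$. When $\Gamma_k$ has type 0, the point $x_k$ is within $s_k^2$ of its center. During excursion $j$ it is within $\rho_j$ of $p_a$. So the $y$-coordinate has lower limit $-\frac12$ and upper limit $\frac12$. Its increments tend to zero, and the accumulation set is therefore the asserted segment.

*Step 7: the initial iterates.* Since $x_{k_0}\in\Sigma_0$, we have $f(x_{k_0})>0$. For $k=k_0-1,\dots,0$, let $x_k$ maximize $f$ over the closed ball of center $x_{k+1}$ and radius $\alpha_k$. Then $f(x_k)\ge f(x_{k+1})>0$, so $\nabla f(x_k)\neq0$ by (H3). The maximizer thus lies on the boundary sphere, and $\nabla f(x_k)$ is a positive multiple of $x_k-x_{k+1}$. This is the update (1). □

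### B.4 Construction of the objectives

Let

$$P(y,q)=8(1-q^2)^2(1-2q^2)-4-yq^3(5-3q^2).$$

Direct computation gives $P(y,0)=4$ and $P(y,\pm1)=-4\mp2y$. For $\sigma\in\{-1,0,1\}$ it gives

$$P_q(y,\sigma)=0,\qquad P_{qq}(y,\sigma)=-64+30\sigma y.$$

Thus $P$ satisfies (H2). So do its positive multiples, and so does $\operatorname{sgn}(P)|P|^\lambda$ for every $\lambda>0$.

*Proof of Theorem 2.3.* Take $g(s)=s$, so that $w(s)=s^m$. For $s\ne0$ we have $f_m=s^{6m}P(y,z/s^m)$. This has the form in (H3), with

$$Q=\operatorname{sgn}(P)|P|^{1/(6m)},\qquad\varphi(t)=\operatorname{sgn}(t)|t|^{6m}.$$

The identity $s\,\partial_sf_m+mz\,\partial_zf_m=6mf_m$ shows that $\nabla f_m\ne0$ wherever $f_m\ne0$. The numbers $\rho_j=(A_j/C_*)^{1/m}$ satisfy (11), and Proposition B.1 applies. □

*Proof of Theorem 2.2(b).* It suffices to treat $n=3$, since the objective can ignore further variables. Let $\omega$ be a definable modulus with $\sum_j\omega(A_j)=\infty$, and put

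$$\rho(a)=\omega(a)^{1/2}+a^{1/(r+1)}.$$

Near zero, $\rho$ has a definable inverse $g$, and $g(s)\le s^{r+1}$. For small $s_*>0$, this inverse is $C^{r+1}$ on $(0,s_*]$ with $g'>0$.

If a definable germ at $0^+$ is $O(s^l)$, its derivative is $O(s^{l-1})$. Indeed, the derivative is monotone and of constant sign near zero, so its absolute value at $s$ is at most that of its mean over $[s/2,s]$ or over $[s,2s]$. Hence $g,g',\dots,g^{(r)}$ tend to zero, and $g$ is $C^r$ on $[0,s_*]$.

Continue $g$ beyond $s_*$ by its Taylor polynomial of order $r$ at $s_*$ plus a large multiple of $(s-s_*)^{r+1}$. The result is definable and $C^r$ on $[0,\infty)$, with $g'>0$ on $(0,\infty)$. Set $w(s)=g(|s|)^2$, so that (H1) holds.

Let $Q=\chi P$, where $\chi$ is a compactly supported semialgebraic $C^r$ function that equals a positive constant on $[-2,2]^2$ and is scaled so that $|Q|\le1$. Then (H2) holds. With $F=|s|Q(y,z/w(s))$, define

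$$\varphi(t)=\operatorname{sgn}(t)\,g(|t|)^{3r+1},\qquad f=\begin{cases}\varphi\circ F,&s\ne0,\\0,&s=0.\end{cases}$$

This function is definable, and it is $C^r$ off the plane $s=0$.

We check its regularity across that plane. The variable $q=z/w$ is bounded on the support of $Q$, and $\partial_zq=1/w$, $\partial_sq=-qw'/w$. Each derivative of $F$ of order $i\le r$ is therefore $O(w^{-i})$ as $s\to0$, uniformly in $(y,z)$. Since $|F|\le|s|$, we also have $\varphi^{(i)}(F)=O(g(|s|)^{2r+1})$ for $0\le i\le r$. By the chain rule, all derivatives of $f$ of order at most $r$ are

$$O\big(g(|s|)^{2r+1}w(s)^{-r}\big)=O(g(|s|)).$$

They extend continuously by zero to the plane, so $f$ is $C^r$ on $\mathbb R^3$.

If $f>0$ at a point, then $s\neq0$ and $Q>0$ there. Differentiating in $s$ with $(y,q)$ held fixed gives $\varphi'(F)\operatorname{sgn}(s)Q\ne0$. Thus (H3) holds.

Finally, put $\rho_j=\rho(A_j)$. Then

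$$\rho_j\to0,\qquad A_j/\rho_j\le A_j^{r/(r+1)}\to0,\qquad\sum_j\rho_j^2\ge\sum_j\omega(A_j)=\infty,$$

and $C_*w(\rho_j)=C_*A_j^2\le A_j$ for large $j$. So (11) holds, and Proposition B.1 gives the required trajectory. □
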